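\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\fc}{\mathbf{c}}
\newcommand{\fd}{\mathbf{d}}
\newcommand{\fs}{\mathbf{s}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\fw}{\mathbf{w}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\fy}{\mathbf{y}}
\newcommand{\fz}{\mathbf{z}}
\newcommand{\fY}{\mathbf{Y}}
\newcommand{\fZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pmax}{P_{\text{max}}}
\newcommand{\Pave}{P_{\text{ave}}}
\newcommand{\CDI}{\mathbb{C}_{DI}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

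\begin{document}

\title{Deterministic Identification Over Peak-Limited Poisson Channels:
A Short Proof by Digit Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic identification (DI) over the discrete-time Poisson channel is
revisited, with a fixed dark current and fixed, positive and finite limits on
the peak and average power. Salariseddigh, Pereg, Boche, Deppe, and Schober
placed the DI capacity, in the scale $2^{(n\log n)R}$, between $\frac14$ and
$\frac32$. Colomer, Deppe, Boche, and Winter later showed that it equals
$\frac12$. We give a short, self-contained proof of the exact value, and hence
of the original bounds. The new part is the code. Its words are scaled integer
vectors written in base $q$, and its analysis consists of a greedy choice, the
pigeonhole principle, and Chebyshev's inequality for a linear statistic.
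\end{abstract}

\section{Introduction}

A transmission code \cite{S48} lets the receiver name the message that was
sent. An identification code \cite{AD89} only has to let the receiver test one
candidate, of which the sender is unaware. With a randomized encoder, the number
of messages can then be doubly exponential in the block length $n$ \cite{AD89}.
In deterministic identification (DI), each message has a single codeword. The
code size is then exponential for a discrete memoryless channel \cite{SPBD-DMC},
but it grows as $2^{(n\log n)R}$ for power-constrained Gaussian channels
\cite{SPBD-Fading}.

The discrete-time Poisson channel (DTPC) describes a receiver that counts
photons or molecules \cite{Shamai90,Gohari16}. Motivated by molecular
communication, Salariseddigh, Pereg, Boche, Deppe, and Schober
\cite[Th.~1]{SPBDS} found the same scale for the DTPC under peak and average
power constraints, with a DI capacity between $\frac14$ and $\frac32$. Colomer,
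Deppe, Boche, and Winter reduced the upper bound to $\frac12$ \cite{CDBW-Dim},
and recently attained it with a multilayer arrangement of spherical codes
\cite{CDBW-Gauss,CDBW-Bern}.

This paper gives a simpler proof that the capacity is $\frac12$, which contains
the theorem of \cite{SPBDS} in full. The achievability part rests on the
identity
\begin{equation}
  \label{Eq.Identity}
  \ip{\fs}{\fs-\fs'}=\tfrac12\norm{\fs-\fs'}^2
  \qquad\text{whenever}\quad \norm{\fs}=\norm{\fs'} .
\end{equation}
Thus a correlation with $\fs$ tells $\fs$ apart from every vector of the same
norm that is not too close to it, relative to that norm. To handle close pairs,
we write the codewords in base $q$ and delete their common leading digits. This
preserves the difference of the two vectors and shrinks their norms, and the
pigeonhole principle lets us assume that the new norms are again equal. The code
lies in the input cube from the start, and only the mean and variance of the
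Poisson law are needed. For the converse we include a short form of the known
argument \cite{CDBW-Dim,ZCBD}. No result from the identification literature is
assumed.

Section~\ref{Sec.Def} fixes the model, and Section~\ref{Sec.Prev} describes the
earlier proofs and the ideas taken from them. Section~\ref{Sec.Main} contains
the theorem and its entire proof. Section~\ref{Sec.Summary} compares the
arguments.

\section{Definitions}
\label{Sec.Def}

The setting is that of \cite{SPBDS}, except that the dark current may also be
zero.

\subsection{Notation}
Vectors are set in bold, $\one$ is the all-ones vector, and $\ip{\cdot}{\cdot}$
and $\norm{\cdot}$ are the Euclidean inner product and norm. We write
$[\![M]\!]=\{1,\dots,M\}$ and $\mathbb{N}_0=\{0,1,\dots\}$. Logarithms are
binary.

\subsection{Poisson Channel}
Fix a dark current $\lambda\ge0$ and power limits $\Pmax,\Pave\in(0,\infty)$. On
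input $\fx=(x_1,\dots,x_n)$, the DTPC $\W$ produces independent counts
$Y_t\sim\text{Pois}(\lambda+x_t)$, so that
\begin{equation}
  W^n(\fy|\fx)=\prod_{t=1}^n
  \frac{e^{-(\lambda+x_t)}(\lambda+x_t)^{y_t}}{y_t!},
  \qquad \fy\in\mathbb{N}_0^n .
\end{equation}
Both the mean and the variance of $Y_t$ equal $\lambda+x_t$. An input is
\emph{admissible} if
\begin{equation}
  0<x_t\le\Pmax\ \text{ for all } t\in[\![n]\!]
  \qquad\text{and}\qquad \frac1n\sum_{t=1}^n x_t\le\Pave .
\end{equation}

\subsection{Coding for the Poisson Channel}
\begin{definition}[Poisson DI code]
An $(M,n,\lambda_1,\lambda_2)$ DI code assigns to each of $M$ messages $i$ an
admissible codeword $\fu_i$ and a decoding set $\D_i\subseteq\mathbb{N}_0^n$, in
such a way that the type I and type II error probabilities obey
\begin{align}
  P_{e,1}(i)&=1-W^n(\D_i|\fu_i)\le\lambda_1 &&\text{for all } i,\\
  P_{e,2}(i,j)&=W^n(\D_j|\fu_i)\le\lambda_2 &&\text{for all } i\ne j .
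\end{align}
Given a scale $L(n,R)$, we call $R>0$ achievable if, for any
$\lambda_1,\lambda_2>0$, such codes with $M\ge L(n,R)$ exist for all large $n$.
The DI capacity $\CDI(\W,L)$ is the supremum of these rates, or zero if there
are none.
\end{definition}
Deleting messages preserves the error bounds, so it makes no difference to
require $M=\lceil L(n,R)\rceil$.

\section{Previous Contributions}
\label{Sec.Prev}

\subsection{Lower Bounds}
The rate $\frac14$ is derived in \cite{SPBDS} (see also \cite{SPBDJS}) from a
packing of balls of radius about $n^{1/4}$ in a cube. The decoder is quadratic
in the output, so its analysis involves fourth moments and a cross term. A
second proof \cite{CDBW-Dim} uses entropy-typical sets and a hypothesis testing
lemma for codewords with similar output entropies.

Layered codebooks with one projection test per layer are due to Boche, Deppe,
Mahmoodi, and Omidi \cite{Galaxy}, who reached $\frac38$ on the Gaussian
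channel. Colomer \emph{et al.} \cite{CDBW-Gauss} showed for that channel that
one spherical code with one test gives $\frac14$. They reached $\frac12$ by
nesting spherical codes, each in the subspace orthogonal to the directions
chosen in the preceding layers. In \cite{CDBW-Bern}, the work closest to ours,
they fit this arrangement into a cube by a random rotation, concentration on the
sphere, and expurgation. The DTPC is then treated by reduction to a Bernoulli
channel, and also directly. Huffmann and Boche \cite{HB} obtain $\frac12$ for
additive Gaussian channels with memory using lattice theory. The full text of
\cite{HB} was not available to us, so we do not compare with its construction.

We keep the principle of one linear test per layer from
\cite{Galaxy,CDBW-Gauss,CDBW-Bern}, and change both the layers and the test
directions. Our two counting steps are classical. The greedy choice is Gilbert's
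\cite{Gilbert}, and pigeonholing integer vectors onto a sphere is the device
used by Behrend \cite{Behrend} for progression-free sets.

\subsection{Upper Bounds}
The bound $\frac32$ in \cite{SPBDS} comes from letter-wise ratios of the output
means. The bound $\frac12$ is due to \cite[Sec.~V-B]{CDBW-Dim}; see \cite{ZCBD}
for the Bhattacharyya-coefficient argument on Poisson channels with memory.
Section~\ref{Sec.Converse} follows this method and claims no novelty.

\section{Main Result}
\label{Sec.Main}

\begin{theorem}
\label{Th.Main}
Let $\lambda\ge0$ and $\Pmax,\Pave\in(0,\infty)$ be fixed. In the scale
$L(n,R)=2^{(n\log n)R}$, the DTPC has DI capacity
\begin{equation}
  \CDI(\W,L)=\tfrac12 .
\end{equation}
In particular, $\frac14\le\CDI(\W,L)\le\frac32$.
\end{theorem}

For each $R>0$ and large $n$, we have $2^{nR}\le2^{(n\log n)/4}$ and
$2^{2^{nR}}\ge2^{n\log n}$. The theorem therefore also gives infinite capacity
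in the exponential scale and zero capacity in the double exponential scale.

\subsection{Lower Bound (Achievability Proof)}

Let $0<R<\frac12$. Fix an integer $m\ge1$ with $R<\frac{m}{2m+2}$, and then a
number $b$ with $\frac Rm<b<\frac1{2m+2}$. Put
\begin{equation}
  A=\min(\Pave,\Pmax),\qquad q=\lceil n^b\rceil,\qquad
  \delta_n=\frac{A\sqrt n}{4q^{m+1}} .
\end{equation}
Since $b(m+1)<\frac12$, we have $\delta_n\to\infty$.

\subsubsection*{Codebook construction}
Let $\C$ be a maximal subset of $\{0,\dots,q-1\}^n$ with pairwise distances at
least $2\sqrt n$. By maximality, each of the $q^n$ grid points is at distance
less than $2\sqrt n$ from a point of $\C$. The number of $\fz\in\mathbb{Z}^n$
with $\norm{\fz}<2\sqrt n$ is at most
\begin{equation}
  \sum_{\fz\in\mathbb{Z}^n}2^{4n-\norm{\fz}^2}
  \le16^n\Big(\sum_{a\in\mathbb{Z}}2^{-|a|}\Big)^n=48^n ,
\end{equation}
so $|\C|\ge(q/48)^n$.

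We use the elements of $\C$ as base-$q$ digits. For a string
$i=(\fc_{i,1},\dots,\fc_{i,m})\in\C^m$ and $0\le k\le m$, the lowest $k$ digits
form the vector
\begin{equation}
  \label{Eq.Digits}
  \fs_{i,k}=\sum_{l=1}^k q^{l-1}\fc_{i,l}\ \in\{0,\dots,q^k-1\}^n .
\end{equation}
Each $\norm{\fs_{i,k}}^2$ is an integer in $[0,nq^{2m})$, so the list
$(\norm{\fs_{i,1}},\dots,\norm{\fs_{i,m}})$ takes at most $(nq^{2m})^m$ values.
Let the message set $\M\subseteq\C^m$ be a largest set of strings that share the
same list. Then
\begin{equation}
  \log|\M|\ge mn\log\frac q{48}-m\log(nq^{2m})\ge mb\,n\log n-O(n).
\end{equation}
As $mb>R$, this gives $|\M|\ge2^{(n\log n)R}$ for all large $n$.

\subsubsection*{Encoding}
The codeword of $i\in\M$ is
\begin{equation}
  \fu_i=Aq^{-m}(\fs_{i,m}+\one).
\end{equation}
It lies in $(0,A]^n$ by \eqref{Eq.Digits}, and is therefore admissible.

\subsubsection*{Decoding}
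For $j\in\M$ and $k\in[\![m]\!]$, let $\fw_{j,k}=\fs_{j,k}/(q^k\sqrt n)$. By
\eqref{Eq.Digits}, $\norm{\fw_{j,k}}\le1$. The decoding set of $j$ is
\begin{equation}
  \D_j=\big\{\fy\in\mathbb{N}_0^n:\
  |\ip{\fw_{j,k}}{\fy-\lambda\one-\fu_j}|<\delta_n
  \text{ for all } k\in[\![m]\!]\big\}.
\end{equation}

\subsubsection*{Error Analysis}
Suppose that $\fu_i$ is sent, and let $\fZ=\fY-\lambda\one-\fu_i$. The
coordinates of $\fZ$ are independent, with mean zero and variance at most
$\lambda+A$. For any fixed $\fw$ with $\norm{\fw}\le1$, Chebyshev's inequality
gives
\begin{equation}
  \label{Eq.Chebyshev}
  \Pr\big(|\ip{\fw}{\fZ}|\ge\delta_n\big)\le\frac{\lambda+A}{\delta_n^2}.
\end{equation}
A union bound over the $m$ tests yields
$P_{e,1}(i)\le m(\lambda+A)/\delta_n^2$.

For the type II error, take $j\in\M$ with $j\ne i$, and let $k$ be the largest
index with $\fc_{j,k}\ne\fc_{i,k}$. The higher digits cancel, so
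\begin{equation}
  \fd:=\fs_{j,m}-\fs_{i,m}=\fs_{j,k}-\fs_{i,k}
  =q^{k-1}(\fc_{j,k}-\fc_{i,k})+(\fs_{j,k-1}-\fs_{i,k-1}).
\end{equation}
On the right, the first term has norm at least $2q^{k-1}\sqrt n$ by the choice
of $\C$, and the second has norm at most $q^{k-1}\sqrt n$ by \eqref{Eq.Digits}.
Hence $\norm{\fd}\ge q^{k-1}\sqrt n$. By the choice of $\M$, we also have
$\norm{\fs_{j,k}}=\norm{\fs_{i,k}}$, so \eqref{Eq.Identity} gives
$\ip{\fs_{j,k}}{\fd}=\frac12\norm{\fd}^2$. Since $\fu_j-\fu_i=Aq^{-m}\fd$,
\begin{equation}
  \ip{\fw_{j,k}}{\fu_j-\fu_i}
  =\frac{A\norm{\fd}^2}{2q^{m+k}\sqrt n}
  \ge\frac{A\sqrt n}{2q^{m+1}}\,q^{k-1}\ge2\delta_n .
\end{equation}
Consequently, $\fY\in\D_j$ forces
\begin{equation}
  \ip{\fw_{j,k}}{\fZ}
  =\ip{\fw_{j,k}}{\fY-\lambda\one-\fu_j}+\ip{\fw_{j,k}}{\fu_j-\fu_i}
  >-\delta_n+2\delta_n=\delta_n ,
\end{equation}
and \eqref{Eq.Chebyshev} yields $P_{e,2}(i,j)\le(\lambda+A)/\delta_n^2$.

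Both error bounds are independent of the messages and tend to zero. Thus every
$R\in(0,\frac12)$ is achievable.\hfill$\square$

\begin{remark}
\label{Rem.One}
For the lower bound $\frac14$ of \cite{SPBDS}, one digit ($m=1$) suffices. Up to
scaling and a shift, the code is then a largest subset of $\C$ of constant norm,
and the decoder computes a single inner product.
\end{remark}

\subsection{Upper Bound (Converse Proof)}
\label{Sec.Converse}

Consider any $(M,n,\lambda_1,\lambda_2)$ DI code with
$\eta=1-\lambda_1-\lambda_2>0$. Define vectors $\fv_i$ by
$v_{i,t}=\sqrt{\lambda+u_{i,t}}$.

\begin{lemma}
\label{Lem.Distance}
Any two distinct messages $i,j$ of this code satisfy
$\norm{\fv_i-\fv_j}\ge\eta$.
\end{lemma}

\begin{proof}
Let $P=W^n(\cdot|\fu_i)$ and $Q=W^n(\cdot|\fu_j)$. Then $\sqrt P$ and $\sqrt Q$
are unit vectors in $\ell_2(\mathbb{N}_0^n)$, with inner product
\begin{equation}
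  F=\prod_{t=1}^n e^{-(v_{i,t}^2+v_{j,t}^2)/2}
  \sum_{y=0}^\infty\frac{(v_{i,t}v_{j,t})^y}{y!}
  =e^{-\norm{\fv_i-\fv_j}^2/2}\ge1-\tfrac12\norm{\fv_i-\fv_j}^2 .
\end{equation}
The error bounds and the Cauchy--Schwarz inequality give
\begin{align*}
  \eta\le P(\D_i)-Q(\D_i)\le\tfrac12\sum_{\fy}|P(\fy)-Q(\fy)|
  &\le\tfrac12\norm{\sqrt P+\sqrt Q}\,\norm{\sqrt P-\sqrt Q}\\
  &\le\sqrt{2-2F}\le\norm{\fv_i-\fv_j}.\qedhere
\end{align*}
\end{proof}

Every $\fv_i$ lies in $[\sqrt\lambda,\sqrt\lambda+\sqrt{\Pmax}\,]^n$. Cover this
set by a grid of half-open cubes of edge $\eta/\sqrt n$. Two points in one such
cube are at distance less than $\eta$, so by Lemma~\ref{Lem.Distance} each cube
accounts for at most one message. Therefore
\begin{equation}
  M\le\Big(1+\frac{\sqrt{n\Pmax}}{\eta}\Big)^n .
\end{equation}
For fixed $\eta$, this reads $\log M\le\frac12n\log n+O(n)$. No rate above
$\frac12$ is achievable, and Theorem~\ref{Th.Main} follows.\hfill$\square$

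\section{Summary and Discussion}
\label{Sec.Summary}

We have proved from first principles that the DTPC with peak and average power
constraints has DI capacity $\frac12$ in the scale $2^{(n\log n)R}$. Compared
with the proofs of the weaker bound $\frac14$ \cite{SPBDS,CDBW-Dim}, the
argument needs no ball volumes, Stirling's formula, fourth moments, or typical
sets. The single estimate \eqref{Eq.Chebyshev} controls both errors.

Compared with the proof of $\frac12$ in \cite{CDBW-Bern}, the saving comes from
the test direction. There, the receiver projects onto one layer at a time, and
the layers are made mutually orthogonal to limit their interference. Here, the
receiver correlates with $\fs_{j,k}$, the sum of a layer and all finer layers.
By \eqref{Eq.Identity}, orthogonality can then be replaced by the requirement
that these sums have fixed norms, which costs only a polynomial factor in the
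code size. One set of grid points thus serves for every layer. The spherical
packing bound, the nested subspaces, the random rotation, and the concentration
estimate on the sphere all drop out, as does the reduction to another channel.

The achievability proof uses only that, for inputs in $(0,A]^n$, the coordinates
of $\fZ$ are centered and uncorrelated, with uniformly bounded variance. It
therefore applies to any real-output channel with these properties, with
$\lambda+A$ replaced by the variance bound. On the other hand, our error bounds
decay only polynomially in $n$, so they do not recover the rate--reliability
results of \cite{CDBW-Gauss,CDBW-Bern}. The greedy and pigeonhole steps also
give no efficient encoder.

\end{document}
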